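# A Doubly Exponential Lower Bound for Assortment Optimization with Repeated Exposures and Product-dependent Patience Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how accurately assortments can be optimized under the cascade multinomial logit model of Tang and Yuan. For an instance $I$ with $n$ products and $m$ stages, their algorithm earns a $1/8-\epsilon$ fraction of the optimal revenue in time $(|I|/\epsilon)^{O(m)}$. We show that, under the Exponential Time Hypothesis, this fraction cannot be raised to $1-\epsilon$ even in time $(|I|/\epsilon)^{2^{o(m)}}$. The bound holds under both of their behavioral assumptions and without capacity constraints. We also give a $(1-\epsilon)$-approximation with running time $\exp(2^{O(m)}\log^2(2n/\epsilon))\,|I|^{O(1)}$. Hence, among schemes that are quasi-polynomial in $|I|$ and $1/\epsilon$, the best possible dependence on the number of stages is doubly exponential. The second exponential disappears if the number of exposures is bounded or if all patience costs are equal.

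## 1. Introduction

In this paper, we examine the limits of approximation under the *cascade multinomial logit* (C-MNL) model of Tang and Yuan (2020). A platform displays products over $m$ stages and may show a product more than once. Every display uses up a product-dependent amount of the consumer's patience. Tang and Yuan approximate the optimal revenue within $1/8-\epsilon$, in time polynomial in the input size and $1/\epsilon$ with degree $O(m)$. Their dynamic program loses only a factor $1-O(\epsilon)$, and the constant $1/8$ comes from the treatment of patience. One might therefore hope for a ratio of $1-\epsilon$ in comparable time. We have three results.

1. We prove a **doubly exponential lower bound**. Under the Exponential Time Hypothesis (ETH), a fully polynomial-time approximation scheme (FPTAS) for $m$ stages must have degree $2^{\Omega(m)}$. Moreover, inverse-polynomial accuracy is NP-hard with only $O(\log n)$ stages.

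2. We give an **algorithm with matching dependence on $m$**. It is a $(1-\epsilon)$-approximation that is doubly exponential in $m$ and quasi-polynomial in $n$ and $1/\epsilon$. It needs neither of the behavioral assumptions of Tang and Yuan.

3. We show that **both features of the model are needed** for the lower bound. With a bounded number of exposures per product, the exponent of our running time is polynomial in $m$. With equal patience costs, it is linear in $m$.

Our lower bound concerns small $\epsilon$ and does not exclude a polynomial-time algorithm for each fixed $\epsilon$. We also do not decide whether an FPTAS exists for each fixed $m$.

**Related Works.** The C-MNL model extends the impatient-customer model of Gao et al. (2021). For the related model with sequential offerings, Liu et al. (2020) give an FPTAS for a fixed number of stages, and Feldman and Segev (2022) give approximation schemes for an arbitrary number. In these models a product is offered at most once. Cumulative patience costs resemble the constraints of the incremental knapsack problem. That problem is strongly NP-hard (Bienstock et al. 2013) and has approximation schemes that are exponential in $1/\epsilon$ (Della Croce et al. 2019, Aouad and Segev 2020). We know of no earlier doubly exponential lower bound for any of these problems.

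Multidimensional knapsack has no FPTAS even in fixed dimension, unless P = NP (Magazine and Chern 1984). That argument does not carry over, because a product has only one scalar cost. We instead encode many equations in one rational number by using coprime denominators, an idea due to Wojtczak (2018). Kowalik et al. (2024) likewise obtain a doubly exponential bound, for an unrelated integer cone problem, by compressing a hard instance into logarithmically many dimensions. Our algorithm combines the rounding used by Désir et al. (2014) and by Tang and Yuan with the dominance lists of Nemhauser and Ullmann (1969). The new ingredient is a bound on the length of these lists, which we obtain from a lemma of Natarajan (1989).

## 2. Cascade Multinomial Logit Model and Problem Formulation

We write $[j]=\{1,\dots,j\}$. Inequalities between vectors are componentwise.

### 2.1. Cascade Multinomial Logit Model

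Product $i$ has revenue $r_i\ge0$ and patience cost $c_i\ge 0$. Its $k$-th exposure has preference weight $\beta_{i,k}>0$. The consumer has a random patience budget $B\ge0$, and $F(q)=\Pr[B\ge q]$.

A *schedule* is a set $Y\subseteq[m]$ of at most $w$ stages, where $1\le w\le m$. We let $N_Y(t)=|Y\cap[t]|$. An *assortment* $\mathbf Y$ gives a schedule $Y_i$ to each product $i$. It is *feasible* if no stage belongs to more than $d$ of these schedules. Define

$$R_t=\sum_{i:\,t\in Y_i}r_i\beta_{i,N_{Y_i}(t)},\qquad V_t=\sum_{i:\,t\in Y_i}\beta_{i,N_{Y_i}(t)},\qquad W_t=\sum_{s\le t}V_s,\qquad C_t=\sum_i c_iN_{Y_i}(t),$$

with $W_0=C_0=0$. The expected revenue (Tang and Yuan 2020, Lemma 2) is

$$f(\mathbf Y)=\sum_{t=1}^m\frac{F(C_{t-1})\,R_t}{(1+W_{t-1})(1+W_t)}.\tag{1}$$

### 2.2. Two Assumptions

Our hard instances satisfy both assumptions of Tang and Yuan. We state the first in product form.

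**Assumption 1.** $F(q_1+q_2)\le F(q_1)F(q_2)$ for all $q_1,q_2\ge0$.

**Assumption 2.** $\beta_{i,1}\ge\dots\ge\beta_{i,w}$ for every product $i$.

### 2.3. Problem Formulation

> **P.0** Maximize $f(\mathbf Y)$ over all feasible assortments $\mathbf Y$.

All data are rational, and $|I|\ge\max\{n,m\}$ is the length of the input. We assume that $F$ can be evaluated in polynomial time. In our hard instances, the distribution of $B$ is an explicit list of at most $m$ atoms. A *scheme* takes an instance and a number $\epsilon\in(0,1)$ and returns a feasible assortment with at least $1-\epsilon$ times the optimal revenue.

We use the following consequence of ETH (Impagliazzo et al. 2001): there is an $\eta>0$ such that no algorithm decides satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{\eta M})$.

## 3. Technical Lemma

A product of very small weight affects the revenue almost linearly. Its effect is proportional to a *score*

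$$\varphi(Y)=\sum_{t\in Y}a_t\,b_{N_Y(t)},$$

where the coefficients $a_t$ belong to the stages and the weights $b_k$ belong to the product. In this section, we construct one sequence $a$ for which a nonincreasing sequence $b$ can single out any of exponentially many binary decisions.

Fix positive integers $h,n,H$ and $m\ge12h+18$. Let $w=m$ and $m_0=m-(6h+9)$. Stages $1,\dots,m_0$ are *closed*. The remaining stages form $h+1$ consecutive blocks.

- The first block has four *free* stages, four *fillers* and one *checkpoint*, in this order.
- Each later block has two free stages, three fillers and one checkpoint, in this order.

The checkpoints are $\tau_g=m_0+6g+3$ for $g\in[h+1]$, so $\tau_{h+1}=m$.

Let $E=4Hm^2$ and $Q=20nmE$. Let $\pi_t$ equal $0$ at free stages, $Q$ at fillers and $Q^2$ at checkpoints. For $t>m_0$, set

$$a_t=\pi_t+\rho_t,\qquad\text{where}\quad \rho_t=\sum_{g:\,\tau_g\ge t}2(g+1)H\le E.\tag{2}$$

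At closed stages, $a_t$ may be any number that is at most $-2Q$.

A schedule is *proper* if it contains all fillers, all checkpoints and no closed stage. A *pattern* is a vector $u\in\{3,4\}^h$, which we extend by $u_{h+1}=3$. A proper schedule is *low* if $N_Y(\tau_g)=5g$ for all $g\in[h+1]$. It is *high* for $u$ if $N_Y(\tau_g)=5g+u_g$ for all $g\in[h+1]$.

**Lemma 1.** *There is a number $S>0$, depending only on $h,m,n,H$, with the following property. For every pattern $u$ and every integer $0\le P\le H$, low and high schedules exist, and one can compute in polynomial time weights $1\ge b_1\ge\dots\ge b_m\ge1/2$ such that*

- *$|\varphi(Y)-S|\le\frac1{10n}$ if $Y$ is low;*
- *$|\varphi(Y)-S-P|\le\frac1{10n}$ if $Y$ is high;*
- *$\varphi(Y)\le S+P-H+\frac1{10n}$ for every other schedule.*

*Proof:* For integers $g\ge0$, define the lines

$$\ell_g(k)=g(5g+4)-2(g+1)k,$$

and let $\ell(k)=\min_{g\ge0}\ell_g(k)$. We have $\ell_{g+1}(k)-\ell_g(k)=10g+9-2k$. Hence, for a positive integer $k$, the minimum is attained at $g=\lfloor k/5\rfloor$, and every other line is larger by at least $1$. Also $\ell(k+1)\le\ell(k)-2$, and $-4m^2\le\ell(k)\le-2$ for $k\in[m]$.

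Let $\chi(k)=1$ if $k\in\{5g,5g+u_g\}$ for some $g\in[h+1]$, and let $\chi(k)=0$ otherwise. Set

$$e_k=H\big(\ell(k)+\chi(k)\big)+P\cdot\mathbf 1[k=5+u_1],\qquad b_k=1+e_k/Q^2.$$

Then $e_{k+1}-e_k\le-2H+H+P\le0$ and $-E\le e_k\le0$. So $b$ is nonincreasing and lies in $[1/2,1]$.

We first consider a proper schedule $Y$. Write $k_g=N_Y(\tau_g)$. The sequences that arise in this way are exactly those with

$$k_1\in\{5,\dots,9\},\qquad k_{g+1}-k_g\in\{4,5,6\}.\tag{3}$$

In particular, low and high schedules exist. Let $\Pi=\sum_{t>m_0}\pi_t$, and expand

$$\varphi(Y)=\sum_{t\in Y}(\pi_t+\rho_t)\big(1+e_{N_Y(t)}/Q^2\big).$$

The terms $\rho_te_{N_Y(t)}/Q^2$, together with the terms $\pi_te_{N_Y(t)}/Q^2$ at fillers, have total absolute value at most $2mE/Q=1/(10n)$. The remaining terms add up to $\Pi+\sum_g\big(2(g+1)Hk_g+e_{k_g}\big)$. Since the $k_g$ are distinct, this equals

$$\Pi+H\sum_{g=1}^{h+1}g(5g+4)+H\sum_{g=1}^{h+1}\Big[\ell(k_g)-\ell_g(k_g)+\chi(k_g)\Big]+P\cdot\mathbf 1[\text{some }k_g=5+u_1].$$

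The $g$-th bracket equals $1$ if $k_g\in\{5g,5g+u_g\}$ and is at most $0$ otherwise. Suppose all brackets equal $1$. A switch from the lower value at one checkpoint to the higher value at the next needs an increment of at least $8$. The opposite switch needs an increment of at most $2$. Both contradict (3), so $Y$ is low or high. The three claims follow for proper schedules, with

$$S=\Pi+H\sum_{g=1}^{h+1}\big(g(5g+4)+1\big).$$

We next consider a schedule that is not proper. It either omits a stage with $\pi_t\ge Q$, or contains a closed stage, which contributes at most $-Q$. In both cases $\varphi(Y)\le\Pi+mE-Q\le S-H$. $\square$

## 4. Lower Bound

We first introduce a packing problem in which each item's size vector is a scalar multiple of a pattern.

> **P.1** The input consists of $n$ items, each with a rational cost $c_i>0$, a pattern $u_i\in\{3,4\}^h$ and a positive integer profit $P_i$, together with a budget $D\in\mathbb Q_{>0}^h$ and a positive integer $P^*$. Decide whether some $X\subseteq[n]$ satisfies $\sum_{i\in X}c_iu_i\le D$ and $\sum_{i\in X}P_i\ge P^*$.

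For such an instance, let $H=1+\sum_iP_i$. Fix any $m\ge12h+18$ and lay out the stages as in Section 3. We will turn each item into a product for which a high schedule means that the item is packed. The coefficients (2) oscillate, so they cannot come from the declining function $F$ alone. We create them with one extra product, the *anchor*, whose sales are cannibalized by the others.

**Description of the reduction.**

1. Scale the costs and $D$ by a common factor so that $m\sum_{i=1}^nc_i+\max_gD_g\le1/2$.

2. For $t=m,m-1,\dots,m_0+1$, define $G_t$ from the coefficients (2) by
$$G_t=a_t+2\sum_{s=t+1}^mG_s.\tag{4}$$
Let $G=G_{m_0+1}$ and $G_{m+1}=0$. For $t\le m_0$, set $G_t=G$ and use (4) to define $a_t$.

3. Let $\theta_{\tau_g}=\tau_g+5g\sum_{i=1}^nc_i+D_g$ for $g\in[h]$. Let $\theta_t=t+1/2$ for all other $t\in\{m_0,\dots,m-1\}$. The patience budget equals $\theta_t$ with probability $(G_{t+1}-G_{t+2})/G$.

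4. Let $\delta=1/(360Gn^2m^3)$. The anchor, product $0$, has $c_0=1$, $r_0=\delta^{-2}$ and $\beta_{0,k}=\delta^2$ for all $k$.

5. Product $i\in[n]$ has cost $c_i$, revenue $2$ and weights $\beta_{i,k}=\delta b_{i,k}$, where $b_i$ is given by Lemma 1 for $(u_i,P_i)$. Set $d=n+1$ and $w=m$, so that every assortment is feasible.

**Lemma 2.** *The reduction takes time polynomial in $m$ and the size of the instance of **P.1**, and its output satisfies Assumptions 1 and 2. For $\epsilon=\delta/(4mG)$, the revenue of any $(1-\epsilon)$-approximate assortment determines the answer to **P.1**. Moreover, $1/\epsilon\le2^{O(m)}H^{O(1)}$.*

*Proof:* We first check that the instance is valid. For $t>m_0$ we have $0\le a_t\le2Q^2$, and $G_m=a_m\ge Q^2$. So (4) gives $G_t\ge2G_{t+1}$ for these $t$, and

$$G_t-G_{t+1}\ge1\quad(m_0<t\le m),\qquad Q^2\le G\le2Q^23^m.\tag{5}$$

The probabilities in Step 3 are therefore positive, and they sum to one. At closed stages, $a_t\le-G\le-2Q$, as Lemma 1 requires. The bounds on the construction time and on $1/\epsilon$ follow from (5) and $n\le H$.

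Assumption 2 holds by Lemma 1. Since $\theta_t\in[t,t+1/2]$ and $m\le2m_0$, the budget $B$ lies in $[m_0,2m_0]$. If $q_1$ or $q_2$ is at most $m_0$, Assumption 1 follows from the monotonicity of $F$. Otherwise $F(q_1+q_2)=0$, and it holds as well.

For $t\in\{0,\dots,m-1\}$ and $q\in[t,t+1)$, Step 3 gives

$$G\cdot F(q)=\begin{cases}G_{t+2}&\text{if }t\ge m_0\text{ and }q>\theta_t,\\ G_{t+1}&\text{otherwise.}\end{cases}\tag{6}$$

Let $\Gamma=\sum_{t=1}^mG_t$. Call an assortment *regular* if the anchor appears in every stage and $C_t\le\theta_t$ for $m_0\le t<m$.

We next bound the revenue of irregular assortments. The $k$-th exposure of the anchor is preceded by a cost of at least $k-1$, so it contributes at most $G_k$ to $Gf$. All other products together contribute at most $2Gnm\delta\le1/2$. Hence every assortment satisfies

$$Gf\le\Gamma+1/2\le2mG.\tag{7}$$

If the anchor misses a stage, it contributes at most $\Gamma-G_m\le\Gamma-1$. If it appears in every stage but $C_t>\theta_t$ for some $t$, it again contributes at most $\Gamma-1$, by (5) and (6). So every irregular assortment has $Gf<\Gamma$.

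We now linearize the revenue of a regular assortment. Let $v_t=\sum_{i\ge1:\,t\in Y_i}b_{i,N_{Y_i}(t)}$. Since $C_t\in[t,t+1/2]$, equations (1) and (6) give

$$Gf=\sum_{t=1}^mG_t\,\frac{1+2\delta v_t}{(1+W_{t-1})(1+W_t)}.$$

The numbers $2\delta v_t$ and $W_t$ are at most $\xi=2nm\delta\le1$. For $x,y\ge0$,

$$1-x-y\le\frac1{(1+x)(1+y)}\le1-x-y+(x+y)^2.$$

So the $t$-th fraction is within $8\xi^2$ of $1+2\delta v_t-W_{t-1}-W_t$. The anchor's share of $W_{t-1}+W_t$ is at most $2m\delta^2\le\xi^2$. Hence the fraction is within $9\xi^2$ of $1+\delta(v_t-2\sum_{s<t}v_s)$. By (4),

$$\sum_tG_t\Big(v_t-2\sum_{s<t}v_s\Big)=\sum_ta_tv_t=\sum_{i=1}^n\varphi_i(Y_i),$$

where $\varphi_i$ is the score with weights $b_i$. Since $9mG\xi^2=\delta/10$, we obtain

$$\Big|Gf-\Gamma-\delta\sum_{i=1}^n\varphi_i(Y_i)\Big|\le\frac\delta{10}.\tag{8}$$

It remains to compare the two possible answers to **P.1**. Suppose that the anchor appears in every stage, the products in a set $X$ have high schedules, and all the others have low schedules. Then

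$$C_{\tau_g}=\tau_g+5g\sum_{i=1}^nc_i+\sum_{i\in X}c_iu_{i,g}.$$

Such an assortment is regular exactly when $\sum_{i\in X}c_iu_i\le D$.

If the answer is yes, Lemma 1 and (8) give an assortment with

$$Gf\ge\Gamma+\delta(nS+P^*-1/5).\tag{9}$$

If the answer is no, consider any regular assortment. When each of $Y_1,\dots,Y_n$ is low or high, the high products have total profit at most $P^*-1$. The scores then sum to at most $nS+P^*-9/10$. When some schedule is neither low nor high, the scores sum to at most $nS+\sum_iP_i-H+1/10=nS-9/10$. So every assortment, regular or not, has

$$Gf\le\Gamma+\delta(nS+P^*-4/5).\tag{10}$$

By (7), a $(1-\epsilon)$-approximation loses at most $\delta/2$ in $Gf$. This is less than the gap $3\delta/5$ between (9) and (10). $\square$

The next lemma, which we prove in Section 4.1, says that **P.1** is hard in very low dimension.

**Lemma 3.** *There is a constant $\nu_0$ such that, given a 3-CNF formula with $M$ clauses and an integer $\nu_0\le\nu\le M$, one can construct an equivalent instance of **P.1** with $h=O(\log\nu)$ and at least $\nu$ items. The construction time and the number $H$ are at most*

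*(i) $M^{O(1)}$ if $\nu=M$;*

*(ii) $A_\nu2^{O(M/\nu)}$ if $\nu$ is fixed, where $A_\nu$ depends only on $\nu$.*

*All constants in the $O(\cdot)$ notation are absolute.*

We can now prove the main theorem.

**Theorem 1.** *There are constants $\alpha,C>0$ for which the following statements hold for **P.0**, even under Assumptions 1 and 2, with two distinct revenues, and with no binding limit on capacity or exposures.*

*(a) It is NP-hard to achieve the ratio $1-n^{-C}$ on instances with $m\le C\log n$.*

*(b) Under ETH, for every sufficiently large fixed $m$, no scheme for $m$ stages runs in time $O\big((|I|/\epsilon)^{2^{\alpha m}}\big)$.*

*(c) Under ETH, for every constant $\gamma$, no scheme runs in time $\exp\big(O(2^{\alpha m}\log^\gamma(|I|/\epsilon))\big)$.*

*Proof:* Choose a constant $C'$ such that $12h+18\le C'\log_2\nu$ in Lemma 3, and let $\alpha=1/(2C')$.

First take $\nu=M$ and $m=12h+18$. Lemmas 2 and 3 give a polynomial-time reduction from 3-SAT to instances with at least $M$ products, $m=O(\log M)$ and $1/\epsilon\le M^{O(1)}$. This proves (a). Here $2^{\alpha m}\le\sqrt M$, so a scheme as in (c) would decide 3-SAT in time $\exp(O(\sqrt M\log^\gamma M))$. This contradicts ETH and proves (c).

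For (b), fix $m$ and take $\nu=\lfloor2^{m/C'}\rfloor$. Then $m\ge12h+18$ and $2^{\alpha m}\le\sqrt{\nu+1}$. Up to factors depending only on $m$, the reduction time and $|I|/\epsilon$ are at most $2^{O(M/\nu)}$. Up to such factors, the scheme would decide 3-SAT in time $2^{O(M/\sqrt\nu)}$. For sufficiently large $m$, this is $O(2^{\eta M})$, a contradiction. $\square$

### 4.1. Hardness of P.1

The instance will have a positive vector $\lambda$ that gives every item's size vector a small integer value. Using these values as profits forces all budget constraints to be tight. The coprime denominators of the costs then split these few equations into many.

*Proof of Lemma 3:* We first express satisfiability on a cubic graph, using a standard grouping of clauses. Divide the clauses into $\nu$ groups of at most $\lceil M/\nu\rceil$ clauses. The variables of one group have at most $Z=8^{\lceil M/\nu\rceil}$ assignments.

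Create a vertex $(A,A')$ for each ordered pair of distinct groups. For each $A$, join the vertices $(A,\cdot)$ in a cycle. Also join $(A,A')$ to $(A',A)$. For $\nu\ge4$, this is a simple cubic graph with $K=3\nu(\nu-1)/2$ edges.

An edge in the cycle of $A$ *carries* the variables of $A$. The edge between $(A,A')$ and $(A',A)$ carries the variables common to $A$ and $A'$. For each edge, encode the assignments to its variables by distinct integer *labels* in $(Z,2Z]$. An *option* at the vertex $(A,A')$ is an assignment $\sigma$ to the variables of $A$ that satisfies all clauses of $A$. It induces a label $\sigma_e$ on each incident edge $e$. The formula is satisfiable exactly when one can choose an option at every vertex so that the two ends of each edge induce the same label.

**Denominators.** We need an integer $y>y_0:=24K^6Z^3$ and distinct integers $q_e\in[K^2]$, one per edge, such that the numbers $p_e=y+q_e$ are pairwise coprime. In both cases below, we use the prime number theorem and take $\nu_0$ large enough.

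In case (i), $Z=8$. Cover $(2y_0,4y_0]$ by $O(y_0/K^2)$ consecutive intervals of the form $(y,y+K^2]$. One of them contains $\Omega(K^2/\log K)\ge K$ primes, and we use these as the $p_e$. A sieve finds them in polynomial time, and $y=O(K^6)$.

In case (ii), let the $q_e$ be distinct primes in $(K^2/2,K^2]$. Let $y$ be the least multiple of $\lfloor K^2/2\rfloor!$ that exceeds $y_0$. A prime dividing both $p_e$ and $p_{e'}$ divides $q_e-q_{e'}$, so it is less than $K^2/2$. It therefore divides $y$ and hence $q_e$, which is impossible. Here $y$ is at most $Z^3$ times a function of $\nu$.

**Patterns.** For a vertex $v$, consider the polynomial

$$\prod_{e\ni v}(x+q_e)=x^3+\zeta_{v,2}x^2+\zeta_{v,1}x+\zeta_{v,0}.$$

Its value at $y$ is $\Delta_v=\prod_{e\ni v}p_e$. Its coefficients are at most $K^6$, so they have at most $L=\lfloor\log_2K^6\rfloor+1$ bits.

Define $s_v\in\{3,4\}^{3L+1}$ as follows. Coordinate $0$ equals $3$. For $j\in\{0,1,2\}$ and $0\le l<L$, coordinate $(j,l)$ equals $3$ plus the bit of $\zeta_{v,j}$ with place value $2^l$. Distinct vertices have distinct polynomials, and hence distinct vectors. These vectors agree in coordinate $0$, so any two of them are linearly independent.

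Let $\lambda_{(j,l)}=2^ly^j$ and $\lambda_0=y^3/3-\sum_{j,l}\lambda_{(j,l)}$. The last sum is at most $6K^6y^2<y^3/3$, so every coordinate of $\lambda$ is positive. The coordinates add up to $y^3/3$, which gives

$$\lambda\cdot s_v=y^3+\zeta_{v,2}y^2+\zeta_{v,1}y+\zeta_{v,0}=\Delta_v.\tag{11}$$

**Items.** Let $h=2(3L+1)=O(\log\nu)$ and $T=3Z^2$.

- For each vertex $v$ and each option $\sigma$ at $v$, create a *vertex item* with pattern $(s_v,s_v)$ and cost $\sum_{e\ni v}\sigma_e/p_e$.
- For each ordered pair $(v,v')$ joined by an edge $e$ and each integer $z\in(Z,2Z]$, create an *edge item* with pattern $(s_v,s_{v'})$ and cost $(T-z)/p_e$.

The budget, the profits and the target are

$$D=\sum_{e=\{v,v'\}}\frac T{p_e}\,(s_v+s_{v'},\;s_v+s_{v'}),\qquad P_i=(\lambda,\lambda)\cdot c_iu_i,\qquad P^*=(\lambda,\lambda)\cdot D.$$

Since $p_e$ divides $\Delta_v$ whenever $v\in e$, equation (11) shows that $P^*$ and all $P_i$ are positive integers. These integers and the number of items are at most $y^{O(1)}$. This gives the bounds (i) and (ii). There are $2KZ\ge\nu$ edge items.

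**Equivalence.** Suppose the formula is satisfiable. Take the vertex items of a consistent choice of options. For each edge, also take the two edge items whose $z$ is the common label. The terms belonging to an edge $e=\{v,v'\}$ add up to $(T/p_e)(s_v+s_{v'},s_v+s_{v'})$. So the total size is $D$ and the total profit is $P^*$.

Conversely, let $X$ be a solution to **P.1**. Since $\lambda$ is positive, the two conditions of **P.1** force $\sum_{i\in X}c_iu_i=D$. Fix an edge $e=\{v,v'\}$. Let $x$ and $x'$ be the sums of $\sigma_e$ over the chosen vertex items at $v$ and at $v'$. Let $o$ and $o'$ be the sums of $T-z$ over the chosen edge items of $(v,v')$ and of $(v',v)$. Define the integer vector

$$\omega_e=\Big((x+o-T)s_v+(x'+o'-T)s_{v'},\;\;(x+o'-T)s_v+(x'+o-T)s_{v'}\Big).$$

The budget equation says that $\sum_e\omega_e/p_e=0$. By coprimality, $p_e$ divides every entry of $\omega_e$.

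We have $0\le x,x'\le2Z^2$ and $0\le o,o'\le3Z^3$. So each entry of $\omega_e$ has absolute value at most $24Z^3<p_e$, and $\omega_e=0$. The linear independence of $s_v$ and $s_{v'}$ now gives

$$x+o=x'+o=T.$$

Since $x\le2Z^2<T$, at least one edge item of $(v,v')$ is chosen. Two such items would give $o\ge2(T-2Z)>T$, so exactly one is chosen. Therefore $x=x'\in(Z,2Z]$. Every label exceeds $Z$, so exactly one option is chosen at each of $v$ and $v'$, and both induce the same label on $e$. This holds for every edge, so the formula is satisfiable. $\square$

## 5. Approximate Solution

In this section, we show that the doubly exponential dependence in Theorem 1(c) is attained. We use neither Assumption 1 nor Assumption 2. Let $\kappa$ be the number of schedules, so that $m<\kappa\le\min\{2^m,(m+1)^w\}$.

**Theorem 2.** ***P.0** has a deterministic scheme with running time $\exp\big(\kappa^{O(1)}\log^2(2n/\epsilon)\big)\,|I|^{O(1)}$.*

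We round revenues and weights. We keep patience costs exact, because $F$ may have jumps.

### 5.1. A Dynamic Program over Undominated Assortments

A *guess* specifies, for each stage $t$, the largest value $\hat\gamma_t$ of $r_i\beta_{i,k}$ and the largest value $\hat\beta_t$ of $\beta_{i,k}$ among the exposures in that stage. Both are zero for an empty stage. There are at most $(nw+1)^{2m}$ guesses.

Given a guess, a schedule $Y$ is *admissible* for product $i$ if $r_i\beta_{i,N_Y(t)}\le\hat\gamma_t$ and $\beta_{i,N_Y(t)}\le\hat\beta_t$ for all $t\in Y$. Let $J=\lceil3n/\epsilon\rceil$. The *signature* $\operatorname{sig}_i(Y)\in\{0,\dots,J\}^{3m}$ of an admissible schedule has three coordinates for each stage $t$. They are zero if $t\notin Y$, and otherwise they are

$$\Big(1,\ \big\lfloor Jr_i\beta_{i,N_Y(t)}/\hat\gamma_t\big\rfloor,\ \big\lfloor J\beta_{i,N_Y(t)}/\hat\beta_t\big\rfloor\Big),$$

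with $0/0=0$.

To break ties, let $\bar c_i$ be the costs multiplied by a common denominator, and set $\hat c_i=(m+1)^n\bar c_i+(m+1)^{i-1}$. For a nonzero integer vector $z\in[-m,m]^n$, we have $0<|\sum_iz_i(m+1)^{i-1}|<(m+1)^n$. Consequently,

$$\sum_iz_i\hat c_i\ne0,\qquad\text{and}\qquad\sum_iz_i\hat c_i<0\ \Longrightarrow\ \sum_iz_ic_i\le0.\tag{12}$$

A *$j$-assortment* gives admissible schedules to products $1,\dots,j$. Its signature is $\sum_{i\le j}\operatorname{sig}_i(Y_i)$, and its *cost vector* is $\sum_{i\le j}\hat c_iN_{Y_i}\in\mathbb Z^m$. One $j$-assortment *dominates* another if their signatures are equal and its cost vector is no larger in any coordinate and smaller in some coordinate. Let $\mathcal L_j$ be the set of undominated $j$-assortments.

**Description of the algorithm.**

1. For each guess, start with the list $\mathcal L_0$, which contains only the empty assignment.
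2. For $j=1,\dots,n$, extend each member of $\mathcal L_{j-1}$ by each admissible schedule of product $j$. Delete every extension that is dominated by another extension.
3. Among the final lists of all guesses, return the feasible assortment with the largest revenue.

Step 2 computes exactly $\mathcal L_j$. Indeed, signatures and cost vectors are additive, so each member of $\mathcal L_j$ extends a member of $\mathcal L_{j-1}$. Also, every dominated $j$-assortment is dominated by a member of $\mathcal L_j$.

**Lemma 4.** *The algorithm returns a $(1-\epsilon)$-approximate solution to **P.0**.*

*Proof:* Consider the guess given by an optimal assortment $\mathbf Y^*$. Some $\mathbf Y\in\mathcal L_n$ equals or dominates $\mathbf Y^*$. The two assortments display the same number of products in each stage, so $\mathbf Y$ is feasible. By (12), $C_t\le C_t^*$ for all $t$. Since the signatures agree, $\hat\gamma_t\le R_t^*$ and $\hat\beta_t\le V_t^*$, we have

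$$R_t\ge R_t^*-n\hat\gamma_t/J\ge(1-\epsilon/3)R_t^*,\qquad V_t\le V_t^*+n\hat\beta_t/J\le(1+\epsilon/3)V_t^*.$$

Equation (1) then gives $f(\mathbf Y)\ge(1-\epsilon/3)(1+\epsilon/3)^{-2}f(\mathbf Y^*)\ge(1-\epsilon)f(\mathbf Y^*)$. $\square$

We next bound the length of the lists. Let $\mathcal H$ be a family of functions from $[j]$ to a set of size $\kappa$. A set $U\subseteq[j]$ is *shattered* if one can name two distinct values for each $i\in U$ such that all $2^{|U|}$ combinations of these values occur as restrictions of members of $\mathcal H$. Natarajan's lemma states that if every shattered set has size at most $\Delta$, then $|\mathcal H|\le(j\kappa^2)^\Delta$ (Natarajan 1989; see Shalev-Shwartz and Ben-David 2014, Lemma 29.4).

**Lemma 5.** *Let $\Lambda=3m\log_2(2nJ+1)$. For every guess and every $j\in[n]$, we have $|\mathcal L_j|\le(n\kappa^2)^{\kappa^2\Lambda}$.*

*Proof:* By Natarajan's lemma, it suffices to show that $\mathcal L_j$ shatters no set of more than $\kappa^2\Lambda$ products. Suppose it does. That set has a subset $U$ with $|U|>\Lambda$ whose products all have the same two named schedules $Y\ne Y'$.

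Write each schedule as its increasing list of stages, padded with $\infty$ to length $w$. Let $Y^{\mathrm{early}}$ and $Y^{\mathrm{late}}$ be the componentwise minimum and maximum of the two lists. Both are schedules. For each $k$, they place the $k$-th exposure in the same two positions as $Y$ and $Y'$ do, possibly in the other order. Hence they are admissible for every $i\in U$. Since signatures and prefix counts are sums over exposures, we may define

$$\psi_i:=\operatorname{sig}_i(Y)-\operatorname{sig}_i(Y^{\mathrm{late}})=\operatorname{sig}_i(Y^{\mathrm{early}})-\operatorname{sig}_i(Y'),$$

$$\mu:=N_Y-N_{Y^{\mathrm{late}}}=N_{Y^{\mathrm{early}}}-N_{Y'}\ge0.$$

After exchanging the names of $Y$ and $Y'$ if necessary, we have $Y\ne Y^{\mathrm{late}}$, and so $\mu\ne0$.

The subset sums of the vectors $\psi_i$, $i\in U$, take at most $(2nJ+1)^{3m}<2^{|U|}$ values. So two distinct subsets have the same sum. Removing their intersection leaves disjoint sets $A,A'\subseteq U$, not both empty, with $\sum_{i\in A}\psi_i=\sum_{i\in A'}\psi_i$. By (12), we may name them so that $\sum_{i\in A}\hat c_i>\sum_{i\in A'}\hat c_i$.

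Since $U$ is shattered, some member of $\mathcal L_j$ uses $Y$ on $A$ and $Y'$ on $A'$. Move the products of $A$ to $Y^{\mathrm{late}}$ and those of $A'$ to $Y^{\mathrm{early}}$. The signature does not change. The cost vector changes by

$$\Big(\sum_{i\in A'}\hat c_i-\sum_{i\in A}\hat c_i\Big)\mu,$$

which is nonpositive and nonzero. So this member of $\mathcal L_j$ is dominated, a contradiction. $\square$

*Proof of Theorem 2:* Lemma 4 gives the approximation ratio. The running time is polynomial in $|I|$, $J$, $\kappa$, the number of guesses and the length of the lists. Lemma 5 and $m<\kappa$ give the stated bound. $\square$

**Corollary 1.** *Up to a factor $|I|^{O(1)}$, **P.0** has schemes with the following running times.*

| Instances | Running time |
|---|---|
| Arbitrary | $\exp\big(2^{O(m)}\log^2(2n/\epsilon)\big)$ |
| At most $w$ exposures per product | $\exp\big((m+1)^{O(w)}\log^2(2n/\epsilon)\big)$ |
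| Equal patience costs | $(2nm/\epsilon)^{O(m)}$ |

*Under ETH, the term $2^{O(m)}$ in the first row cannot be replaced by $2^{o(m)}$.*

*Proof:* The first two rows follow from Theorem 2 and the bounds on $\kappa$. With equal costs, the signature determines every $C_t$, because it records the number of products in each stage. It is then enough to keep one $j$-assortment for each of the at most $(nJ+1)^{3m}$ signatures, and the estimates in Lemma 4 apply unchanged. The last claim follows from Theorem 1(c) with $\gamma=2$. $\square$

## 6. Conclusion

Under ETH, the ratio $1/8-\epsilon$ of Tang and Yuan cannot be raised to $1-\epsilon$ within their form of running time, nor within any polynomial in $|I|/\epsilon$ whose degree is subexponential in the number of stages. Among quasi-polynomial schemes, a doubly exponential dependence on the number of stages is both necessary and sufficient. It arises from the combination of repeated exposures and product-dependent patience costs. It remains open whether the squared logarithm in Theorem 2 can be replaced by a single logarithm. That would give an FPTAS of degree $2^{O(m)}$ and match Theorem 1(b) as well.
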